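\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\esp}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\sca}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{One-sided and Joint Moments of the Gaussian Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Lata{\l}a's theorem estimates the moments of the absolute value of a Gaussian chaos. We determine, up to constants depending only on $d$, the moments of the positive part of a polynomial in the $d$-th Wiener chaos, and of the supremum of a bounded family of such polynomials. For $m$ chaoses of order $d$, decoupled or not, and $p\geq\max(1,m\log 2m)$, we also give an explicit set, in general not convex, that contains their joint value with probability at least $1-\E^{-p}$.
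\end{abstract}

\section{Introduction}

Let $g_1,g_2,\dotsc$ be independent standard Gaussian variables and consider the chaos
\[ Y=\sum a_{n_1,\dotsc,n_d}\, {:}g_{n_1}\dotsm g_{n_d}{:} \]
with a finite symmetric array of coefficients $A$. The colons denote the Wick product, which is the ordinary product when the indices are distinct. Lata{\l}a~\cite{latala} proved a theorem on decoupled chaoses which, by decoupling, gives
\begin{equation}
\label{latala}
\norm{Y}_p \sim \sum_\PP p^{\card\PP/2}\norm{A}_\PP ,
\end{equation}
with constants depending only on $d$. There is one norm for each partition $\PP$ of $\{1,\dotsc,d\}$. Other proofs of the upper bound were found by Lehec~\cite{lehec} and Aden-Ali~\cite{aden}. The estimate was extended to all polynomials by Adamczak and Wolff~\cite{aw}, and to variables with regular moment growth by Meller~\cite{meller}. Its version in Banach spaces was conjectured by Adamczak, Lata{\l}a and Meller~\cite{alm} and proved by Zhao~\cite{zhao}; see also \cite{bmm} for $d=2$.

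These formulas concern an absolute value or a norm, and so they only see the heavier of the two tails of $Y$. When $d$ is even, the other tail can be of a completely different order. For $d=2$ and $A$ negative semi-definite, the upper tail is subgaussian~\cite{lm} and the lower tail is exponential. For $d=4$, a classical example is Nelson's estimate for the quartic interaction~\cite{nelson}. A quadratic form can be diagonalised, but to our knowledge there is no sharp general estimate of a single tail for even $d\geq 4$. A similar loss occurs for several chaoses, even decoupled ones. Applying \eqref{latala} to their linear combinations describes a symmetric convex body, although the random vector may stay in a very small part of that body.

We remove both restrictions. The first result is that
\[ \norm{Y_+}_p \sim \max_{h_1,\dotsc,h_d}\ \sum_\PP \Bigl\langle A,\bigotimes_{I\in\PP} h_{\card I}\Bigr\rangle , \]
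again with constants depending only on $d$. Here $h_j$ runs over the symmetric tensors of order $j$ that have Hilbert--Schmidt norm at most $\sqrt p$, and operator norm at most $1$ for every splitting of the indices into two non-empty groups. The right-hand side is at most that of \eqref{latala}, and for even $d$ it can be smaller by a factor of order $p^{d/2}$. The second result is the corresponding formula for suprema of chaoses, which contains the Banach space bound. The third describes the joint values of several chaoses without taking a convex hull. For a single symmetric variable, such as one decoupled chaos, we recover Lata{\l}a's order of magnitude. We do not try to optimise the dependence on $d$.

The proofs use no chaining. The sum above is the formula for moments in terms of cumulants. We show that every set of Gaussian measure at least $\E^{-p}$ carries a probability measure whose cumulants, minus the Gaussian ones, satisfy the above constraints up to a constant. This gives the upper bounds. For the lower bounds we construct random vectors with prescribed cumulants. The tools taken from the literature are the decay of entropy along the Ornstein--Uhlenbeck semigroup, hypercontractivity and the diagram formula.

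\section{Notation, statement of the results}

\subsection{Tensors, norms and generating series}

Let $E=\R^n$, let $\gamma$ be its standard Gaussian measure, and let $X,G$ be independent with law $\gamma$. The order $d\geq1$ is fixed. The letters $C$ and $c$ denote positive constants depending only on $d$, whose values may change from line to line. We write $[d]=\{1,\dotsc,d\}$, and $\abs{\cdot}$ for the Euclidean norm of a vector or a tensor.

For $A\in E^{\otimes j}$ and a partition $\PP$ of $[j]$, let
\[ \norm{A}_\PP=\sup\Bigl\{\Bigl\langle A,\bigotimes_{I\in\PP}y_I\Bigr\rangle ;\ y_I\in E^{\otimes I},\ \abs{y_I}\leq1\Bigr\}, \]
the factor $y_I$ occupying the positions in $I$. Let $\norm{A}_\op$ be the maximum of $\norm{A}_\PP$ over the partitions with exactly two blocks, and $\norm{A}_\op=0$ if $j=1$. For $A\in E^{\otimes d}$, Lata{\l}a's bound is
\[ L_p(A)=\sum_\PP p^{\card\PP/2}\norm{A}_\PP . \]

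Let $\Alg$ be the algebra of real formal series in $z\in E$, modulo the terms of degree larger than $d$. We write its elements with symmetric coefficients $b_j\in E^{\otimes j}$, and give it a scalar product:
\[ b=\sum_{j=0}^d\frac{\sca{b_j,z^{\otimes j}}}{j!},\qquad
\sca{a,b}=\sum_{j=0}^d\frac{\sca{a_j,b_j}}{j!},\qquad \norm{b}^2=\sca{b,b}. \]
Thus $\sca{b,z^\alpha}=\partial^\alpha b(0)$ for every multi-index $\alpha$. Let $\Alg_0$ be the ideal of elements with no constant term. The exponential is a bijection from $\Alg_0$ onto $1+\Alg_0$. For $A\in E^{\otimes d}$ we put $A[b]=\sca{A,b_d}$. Then
\begin{equation}
\label{bell}
A[\E^h]=\sum_\PP\Bigl\langle A,\bigotimes_{I\in\PP}h_{\card I}\Bigr\rangle ,\qquad h\in\Alg_0,
\end{equation}
where $\PP$ runs over the partitions of $[d]$. The dilation $\delta_\lambda b(z)=b(\lambda z)$ is multiplicative, and $A[\delta_\lambda b]=\lambda^dA[b]$.

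The generating series of the Hermite polynomials is
\[ W(x)=\exp\bigl(\sca{x,z}-\abs{z}^2/2\bigr)=\sum_\alpha H_\alpha(x)\frac{z^\alpha}{\alpha!}\in\Alg . \]
It satisfies
\begin{equation}
\label{mehler}
\esp W(X)=1,\qquad W(\lambda x+\mu y)=\delta_\lambda W(x)\,\delta_\mu W(y)\quad\text{if }\lambda^2+\mu^2=1 .
\end{equation}
The chaos with coefficients $A\in E^{\otimes d}$ is
\[ Y_A=A[W(X)] . \]
We do not require $A$ to be symmetric. In particular, if $E$ is an orthogonal sum $E_1\oplus\dotsb\oplus E_d$ and $A\in E_1\otimes\dotsb\otimes E_d$, then $Y_A$ is the decoupled chaos $\sca{A,X_1\otimes\dotsb\otimes X_d}$.

Finally, for $p\geq1$ we define a norm on $\Alg_0$, and its unit ball, by
\[ \norm{h}_{(p)}=\max_{1\leq j\leq d}\max\bigl(p^{-1/2}\abs{h_j},\norm{h_j}_\op\bigr),
\qquad K_p=\{h\in\Alg_0;\ \norm{h}_{(p)}\leq1\}. \]
We shall often use the inclusions
\begin{equation}
\label{scaling}
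K_{\lambda^2p}\subset\lambda K_p\subset\delta_\lambda K_p,\qquad\lambda\geq1 .
\end{equation}

\subsection{One-sided and joint moments}

\begin{theorem}
\label{main}
Let $A\in E^{\otimes d}$, let $p\geq1$ and put $N_p(A)=\max_{h\in K_p}A[\E^h]$. Then
\[ c\,N_p(A)\leq\norm{(Y_A)_+}_p\leq C\,N_p(A) . \]
Moreover $\prob(Y_A>CN_p(A))\leq\E^{-p}$ and $\prob(Y_A\geq cN_p(A))\geq\min(c,\E^{-p})$.
\end{theorem}

By \eqref{bell} we have $N_p(\pm A)\leq L_p(A)$. Hence $\norm{Y_A}_p\leq CL_p(A)$, which in the decoupled case is \cite[Theorem~1]{lehec}.

If $d=2$ and $A$ is symmetric with eigenvalues $\lambda_i$, then
\[ N_p(A)=p\max_i(\lambda_i)_+ +\max\Bigl\{\sum\lambda_it_i;\ \sum t_i^2\leq p,\ \max\abs{t_i}\leq1\Bigr\}. \]
The case $A=-\Id$, where $Y_A\leq n$, shows that the operator norm constraints cannot be dropped. Nor can the maximum be taken separately for each partition. Indeed, for $n=1$, $d=4$ and $A=-1$,
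\[ A[\E^h]=-(h_1^4+6h_1^2h_2+3h_2^2+4h_1h_3+h_4) . \]
The second term reaches $6p$ on $K_p$, and $L_p(A)\geq p^2$, but $N_p(A)$ is bounded in $p$.

\begin{theorem}
\label{sup}
Let $T$ be a non-empty bounded subset of $E^{\otimes d}$, let $p\geq1$ and put
\[ S=\sup_{A\in T}(Y_A)_+,\qquad M_p=\max_{h\in K_p}\esp\sup_{A\in T}\bigl(A[\E^hW(X)]\bigr)_+ . \]
Then $cM_p\leq\norm{S}_p\leq CM_p$. Moreover $\prob(S>CM_p)\leq\E^{-p}$ and $\prob(S\geq cM_p)\geq\min(c,\E^{-p})$.
\end{theorem}

Suppose that $T=-T\subset E_1\otimes\dotsb\otimes E_d$. Expanding $\E^hW(X)$ and forgetting the operator norm constraints, we obtain
\[ \norm{S}_p\leq C\sum_{J\subset[d]}\sum_{\PP}p^{\card\PP/2}\sup_{\abs{y_I}\leq1}
\esp\sup_{A\in T}\Bigl\langle A,\bigotimes_{j\in J}X_j\otimes\bigotimes_{I\in\PP}y_I\Bigr\rangle , \]
where $\PP$ runs over the partitions of $[d]\backslash J$. This is the bound conjectured in \cite{alm} and proved in \cite{zhao}.

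\begin{theorem}
\label{joint}
Let $A_1,\dotsc,A_m\in E^{\otimes d}$, let $Y=(Y_{A_1},\dotsc,Y_{A_m})$, let $p\geq1$ and put
\[ R_p=\bigl\{(A_1[\E^h],\dotsc,A_m[\E^h]);\ h\in K_p\bigr\}\subset\R^m . \]
The following hold with constants that do not depend on $m$.
\begin{itemize}
\item[(i)] If $B$ is a convex Borel set disjoint from $CR_p$, then $\prob(Y\in B)\leq\E^{-p}$.
\item[(ii)] If $p\geq m\log2m$, then $\prob(Y\notin CR_p)\leq\E^{-p}$.
\item[(iii)] Let $F\colon\R^m\to[0,\infty)$ be Borel and positively homogeneous of degree one. If $F$ is quasi-concave, or if $p\geq m\log 2m$, then $\norm{F(Y)}_p\leq C\sup_{R_p}F$.
\item[(iv)] Conversely, for every $y\in cR_p$,
\[ \prob\Bigl(\abs{Y_{A_i}-y_i}\leq C(\log2m)^{d^2/2}\,\frac{L_p(A_i)}{\sqrt p}\ \text{ for all } i\Bigr)\geq\min(c,\E^{-p}). \]
\end{itemize}
\end{theorem}

For instance, (iii) applies to $F(y)=(\min_iy_i)_+$ with any number of chaoses. The theorem says more than Lata{\l}a's already in the decoupled case. Take $Y=X_1\otimes X_2$ with $E_1=E_2=\R^2$. Then $R_p$ lies within bounded distance of the matrices of rank one, while its convex hull contains a ball of radius of order $p$.

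\subsection{Reduction to two statements on cumulants}

If $\xi$ is a random vector and $\esp W(\xi)=\E^h$, then $h_j$ is the $j$-th cumulant of $\xi$ minus that of $X$. The three theorems rest on the next two, which are proved in Sections~\ref{secupper} and~\ref{seclower}.

\begin{theorem}
\label{carry}
Let $p\geq1$ and let $\Omega\subset E$ be a Borel set with $\gamma(\Omega)\geq\E^{-p}$. There is a random vector $\xi$, with values in a compact subset of $\Omega$, such that $\esp W(\xi)=\E^h$ for some $h\in CK_p$.
\end{theorem}

\begin{theorem}
\label{realise}
There is $c_0\in(0,1)$, depending only on $d$, with the following property. For $p\geq1$ and $h\in c_0K_p$, there is a polynomial map $U\colon E\to E$ of degree at most $d-1$ such that $\esp\abs{U(X)}^2\leq p$, the vector $\xi=X+U(X)$ satisfies $\esp W(\xi)=\E^h$, and
\begin{equation}
\label{appell}
\esp\bigl\langle b,\E^{-h}W(\xi)W(G)\bigr\rangle^2\leq C\norm{b}^2\qquad\text{for all }b\in\Alg .
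\end{equation}
\end{theorem}

Probabilities under $\gamma$ are recovered by a change of measure.

\begin{lemma}
\label{shift}
Let $U\colon E\to E$ be Borel and $\eta=(X+U(X)+G)/\sqrt2$. Let $q\geq1$, and let $B$ be an event determined by $X$ on which $\abs{U(X)}^2\leq q$. Then for every Borel $f\geq0$
\[ \esp f(\eta)\mathbf{1}_B\leq\sqrt{\E}\,\norm{f(X)}_{q+1}\prob(B)^{1/2} . \]
\end{lemma}
\begin{proof}
The left-hand side equals $\esp f((X+G)/\sqrt2)\rho\mathbf{1}_B$, where $\rho=\exp(\sca{U(X),G}-\abs{U(X)}^2/2)$. The exponent conjugate to $q+1$ is $r=1+1/q\leq2$. On $B$ we have
\[ \esp(\rho^r\mid X)=\E^{r(r-1)\abs{U(X)}^2/2}\leq\E^{r/2}, \]
and H\"older's inequality concludes.
\end{proof}

We also record that, for a random variable $Z\geq0$ and $M\geq0$,
\begin{equation}
\label{integrate}
\prob(Z>s^{d/2}M)\leq\E^{-sp}\ \text{ for all }s\geq1\quad\Longrightarrow\quad\norm{Z}_p\leq CM .
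\end{equation}
Indeed, integrating the tail gives $\esp Z^p\leq M^p\bigl(1+p^{-dp/2}\Gamma(1+dp/2)\bigr)$.

\begin{proof}[Proof of Theorem~\ref{joint}]
Write $Q(h)=(A_i[\E^h])_{i\leq m}$. By \eqref{scaling}, for $\lambda,s\geq1$,
\begin{equation}
\label{range}
Q(\lambda K_p)\subset\lambda^dR_p,\qquad R_{sp}\subset s^{d/2}R_p .
\end{equation}
In particular $R_p\subset\lambda R_p$, so the constants in (i) and (ii) may be increased freely.

(i) Let $B$ be convex with $\prob(Y\in B)\geq\E^{-p}$. Apply Theorem~\ref{carry} to the set of $x$ such that $(A_i[W(x)])_i\in B$. The point $Q(h)$ is the mean of $(A_i[W(\xi)])_i$, a random vector with values in a compact subset of $B$. So $Q(h)\in B$, and $Q(h)\in CR_p$ by \eqref{range}.

(ii) Symmetrising the $A_i$ changes neither $Y$ nor $R_p$, and the conclusion is preserved by linear maps. Passing to a basis of their span, we may thus assume that the $A_i$ are symmetric and orthonormal. We show that every Borel set $B$ with $\prob(Y\in B)\geq\E^{-p}$ meets $CR_p$, which is enough.

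Since $m\leq2p$, hypercontractivity and Markov's inequality give $\prob(\abs{Y}>r)\leq\E^{-2p}$ for $r=Cp^{(d+1)/2}$. The ball of radius $r$ is covered by $(3r)^m$ balls of radius one. This number is at most $\E^{Cp}$, because
\[ m\log2p=m\log2m+m\log(p/m)\leq2p . \]
Hence one of these balls, say $B'$, satisfies $\prob(Y\in B\cap B')\geq\E^{-Cp}$. By the proof of (i) and \eqref{scaling}, there is $h\in CK_p$ with $y'=Q(h)\in B'$. Choose $y\in B\cap B'$, and let $h'$ be obtained from $h$ by adding $\sum_i(y_i-y_i')A_i$ to $h_d$. Then $\norm{h'-h}_{(p)}\leq2$, and $Q(h')=y$ by \eqref{bell}. So $y\in CR_p$.

(iii) For $s\geq1$, the set $\{F>Cs^{d/2}\sup_{R_p}F\}$ is disjoint from $CR_{sp}$ by \eqref{range}. Apply (i) or (ii) with $sp$ in place of $p$, and then \eqref{integrate}.

(iv) If $y\in2^{-d/2}c_0^dR_p$, then $y=2^{-d/2}Q(h)$ for some $h\in c_0K_p$. Take $U$ and $\xi$ from Theorem~\ref{realise}, and let $\eta=(\xi+G)/\sqrt2$. Define $b^i\in\Alg_0$ by $\sca{b^i,v}=A_i[\E^hv]$ for $v\in\Alg_0$. By \eqref{mehler},
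\[ A_i[W(\eta)]-y_i=2^{-d/2}\bigl\langle b^i,\E^{-h}W(\xi)W(G)\bigr\rangle . \]
The tensor $(\E^hv)_d$ is a sum of at most $C$ tensor products, each with one factor from $v$ and the others from $h$. Hence $\norm{b^i}\leq Cp^{-1/2}L_p(A_i)$. By \eqref{appell}, the same bound holds for the $L_2$ norm of $A_i[W(\eta)]-y_i$.

This variable is a polynomial of degree at most $d^2$ in $(X,G)$. Hypercontractivity with exponent $2\log4m$ and a union bound give $\prob(\eta\in\Omega)\geq3/4$, where $\{X\in\Omega\}$ is the event in (iv). The event $B=\{\abs{U(X)}^2\leq4p\}$ also has probability at least $3/4$. By Lemma~\ref{shift},
\[ \tfrac12\leq\sqrt{\E}\,\gamma(\Omega)^{1/(4p+1)}, \]
so $\gamma(\Omega)\geq\E^{-6p}$. To finish, apply this with $p'=\max(1,p/6)$ in place of $p$. We have $R_p\subset6^{d/2}R_{p'}$, and $p^{-1/2}L_p(A_i)$ is non-decreasing in $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sup}]
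For $b\in\Alg$ let
\[ \Phi(b)=\sup_{A\in T}(A[b])_+,\qquad\Psi(b)=\esp\Phi(bW(X)) . \]
Both functions are finite and sublinear, and $\Phi(\delta_\lambda b)=\lambda^d\Phi(b)$ for $\lambda>0$. If $\lambda\geq1$, Jensen's inequality and \eqref{mehler} give
\[ \Psi(\delta_\lambda b)=\lambda^d\esp\Phi\bigl(b\,\delta_{1/\lambda}W(X)\bigr)\leq\lambda^d\Psi(b). \]
Together with \eqref{scaling}, this yields for $\lambda,s\geq1$
\begin{equation}
\label{psi}
\max_{h\in\lambda K_p}\Psi(\E^h)\leq\lambda^dM_p,\qquad M_{sp}\leq s^{d/2}M_p,\qquad
M_p\leq c_0^{-d}\max_{h\in c_0K_p}\Psi(\E^h).
\end{equation}

\emph{Step 1.} Let $q\geq1$ and let $\mu$ be a probability measure with $\mu\leq\E^q\gamma$. We claim that
\begin{equation}
\label{step1}
\Psi\Bigl(\int W\,\D\mu\Bigr)\leq CM_q .
\end{equation}
Let $\ell\leq\Psi$ be a linear form that agrees with $\Psi$ at $\int W\,\D\mu$, and let $f=\ell\circ W$. Suppose that $s\geq1$ and $\gamma(f>t)\geq\E^{-sq}$. Theorem~\ref{carry}, applied to $\{f>t\}$, gives $\xi$ and $h\in C\sqrt sK_q$ with
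\[ t<\esp f(\xi)=\ell(\E^h)\leq\Psi(\E^h)\leq Cs^{d/2}M_q . \]
Therefore $\mu(f>Cs^{d/2}M_q)\leq\E^{q-sq}\leq\E^{1-s}$. Integrating gives $\int f\,\D\mu\leq CM_q$, which is \eqref{step1}.

\emph{Step 2: the upper bounds.} This step is a variant of the Gaussian bridge that Zhao~\cite{zhao} uses for decoupled tensors. Write $X=(G_1+G_2+G_3)/\sqrt3$ with $G_1,G_2,G_3$ independent standard Gaussian vectors. Let $\gamma(\Omega)\geq\E^{-p}$, and let $\prob'$ and $\esp'$ refer to conditioning on $X\in\Omega$. For each $x$ let $\ell_x\leq\Phi$ be a linear form that agrees with $\Phi$ at $W(x)$. Choosing the one of least norm makes $x\mapsto\ell_x$ bounded and Borel.

By \eqref{mehler} we have $\esp(W(G_1)\mid X)=\delta_{1/\sqrt3}W(X)$. The product $W(-G_2)W(G_3)$ has mean $1$ and is a function of $G_3-G_2$, which is independent of $(G_1,X)$. Hence
\[ 3^{-d/2}\esp'S\leq\esp'\Phi(W(G_1))=\esp'\ell_{G_1}\bigl(W(G_1)W(-G_2)W(G_3)\bigr). \]
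Let $Z=G_1+G_2$. Under $\prob'$, the law of $G_3$ given $(G_1,G_2)$ is $\gamma$ conditioned on $\sqrt3\,\Omega-Z$. Let $\theta(Z)$ be the Gaussian measure of this set, and let $b(Z)$ be the conditional mean of $W(G_3)$. We may replace $W(G_3)$ by $b(Z)$ above, and then bound $\ell_{G_1}$ by $\Phi$. Now
\[ W(G_1)W(-G_2)=\delta_{\sqrt2}W\bigl((G_1-G_2)/\sqrt2\bigr), \]
and $G_1-G_2$ is independent of $(Z,X)$. Consequently
\[ \esp'S\leq6^{d/2}\esp'\Psi\bigl(\delta_{1/\sqrt2}\,b(Z)\bigr) . \]

By \eqref{mehler}, $\delta_{1/\sqrt2}\,b(Z)=\int W\,\D\mu$, where $\mu$ is the conditional law of $(G_3+G)/\sqrt2$ for an independent $G$. We have $\mu\leq\gamma/\theta(Z)$. Put $\sigma=\max(1,-p^{-1}\log\theta(Z))$. By \eqref{step1} and \eqref{psi},
\[ \esp'S\leq CM_p\esp'\sigma^{d/2} . \]
For $s\geq1$,
\[ \prob'(\sigma>s)=\gamma(\Omega)^{-1}\esp\theta(Z)\mathbf{1}_{\{\theta(Z)<\E^{-sp}\}}\leq\E^{1-s}. \]
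So $\esp'S\leq CM_p$ whenever $\gamma(\Omega)\geq\E^{-p}$. It follows that $\prob(S>CM_p)\leq\E^{-p}$. Replacing $p$ by $sp$ and using \eqref{psi} and \eqref{integrate}, we get $\norm{S}_p\leq CM_p$.

\emph{Step 3: the lower bounds.} Now let $f=\Phi\circ W$, so that $S=f(X)$. By \eqref{mehler} and Jensen's inequality, $\lambda^df(x)\leq\esp f(\lambda x+\sqrt{1-\lambda^2}\,G)$ for $0<\lambda\leq1$. Nelson's hypercontractive inequality~\cite[Chapter~5]{janson} then gives
\[ \norm{S}_q\leq\Bigl(\frac{q-1}{r-1}\Bigr)^{d/2}\norm{S}_r,\qquad q\geq r>1 . \]
By H\"older's inequality this implies $\norm{S}_2\leq C\norm{S}_1$. Thus
\begin{equation}
\label{doubling}
\norm{S}_{sq}\leq Cs^{d/2}\norm{S}_q,\qquad s,q\geq1 .
\end{equation}

Let $h\in c_0K_p$, take $U$ and $\xi$ from Theorem~\ref{realise}, and let $\eta=(\xi+G)/\sqrt2$. By Jensen's inequality,
\[ \Psi(\E^h)\leq\esp\Phi(W(\xi)W(G))=2^{d/2}\esp f(\eta). \]
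For an integer $s\geq1$, let $B_s=\{(s-1)p\leq\abs{U(X)}^2<sp\}$. The non-negative polynomial $\abs{U(X)}^2/p$ has degree at most $2d$ and mean at most $1$, so its moment of order $d+4$ is at most $C$. Hence $\prob(B_s)\leq Cs^{-d-4}$. Lemma~\ref{shift} and \eqref{doubling} give
\[ \esp f(\eta)\leq\sqrt{\E}\sum_{s\geq1}\norm{S}_{sp+1}\prob(B_s)^{1/2}\leq C\norm{S}_p\sum_{s\geq1}s^{-2}. \]
By the last inequality in \eqref{psi}, $M_p\leq C\norm{S}_p$.

Finally, the Paley--Zygmund inequality for $S^q$ and \eqref{doubling} give $\prob(S\geq\norm{S}_q/2)\geq\E^{-C_1q}$ for all $q\geq1$, where $C_1\geq1$ depends only on $d$. Take $q=\max(1,p/C_1)$. Then $\norm{S}_q\geq c\norm{S}_p\geq cM_p$, which proves the lower tail estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds are parts (i) and (iii) of Theorem~\ref{joint}, with $m=1$, $B=(CN_p(A),\infty)$ and $F(y)=y_+$. In particular $Y_A=0$ if $N_p(A)=0$, since $Y_A$ is centred, and then there is nothing more to prove. Otherwise the lower bounds follow from Theorem~\ref{sup} with $T=\{A\}$, because $M_p\geq N_p(A)$ by Jensen's inequality.
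\end{proof}

It remains to prove Theorems~\ref{carry} and~\ref{realise}.

\section{Operator norms of cumulants}

We need two lemmas. The first relates the cumulants of a random vector to the second moments of its Appell polynomials, which are the coefficients of the series $V$ below.

\begin{lemma}
\label{kernel}
Let $\zeta$ be a random vector in $E$ with moments of all orders and cumulant tensors $\kappa_j$. Let
\[ V=\E^{\sca{\zeta,z}}\big/\esp\E^{\sca{\zeta,z}}\in\Alg,\qquad\beta=\sup_{\norm{b}\leq1}\esp\sca{b,V}^2 . \]
Then
\[ \max_{j\leq d}\norm{\kappa_j}_\op\leq C(1+\beta)^{2d}
\qquad\text{and}\qquad
\beta\leq C\Bigl(1+\max_{j\leq2d}\norm{\kappa_j}_\op\Bigr)^{2d}. \]
\end{lemma}
\begin{proof}
An element $k$ of the algebra $\Alg\otimes\Alg$ is a series in two variables $z,w$, truncated in each of them. It is also an operator on $\Alg$, whose norm we denote by $\norm{k}_*$. Let $\pi\colon\Alg\otimes\Alg\to\Alg$ be the multiplication map. Its adjoint sends $b(z)$ to $b(z+w)$, which multiplies the Euclidean norm of the component of degree $j$ by $2^{j/2}$. As an operator, the product of two series $k$ and $k'$ is $\pi(k\otimes k')\pi^*$. Hence
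\begin{equation}
\label{submult}
\norm{kk'}_*\leq2^d\norm{k}_*\norm{k'}_* .
\end{equation}

Let $k=\esp V(z)V(w)$. This is a positive semi-definite operator with $\norm{k}_*=\beta$, and its constant term is $1$. If $\Lambda$ is the formal cumulant series of $\zeta$, then in $\Alg\otimes\Alg$
\[ \log k=\Lambda(z+w)-\Lambda(z)-\Lambda(w)=\sum_{i,j=1}^d\frac{\sca{\kappa_{i+j},z^{\otimes i}\otimes w^{\otimes j}}}{i!\,j!}. \]
The terms of this sum are the blocks of the operator $\log k$ for the grading of $\Alg$ by degree. The norm of the block $(i,j)$ is $(i!\,j!)^{-1/2}$ times the norm of $\kappa_{i+j}$ as a map from $E^{\otimes j}$ to $E^{\otimes i}$. By nilpotency, $\log k$ is a polynomial of degree at most $2d$ in $k-1$, and $k$ is a polynomial of degree at most $2d$ in $\log k$, with universal coefficients. Both estimates now follow from \eqref{submult}.
\end{proof}

We shall apply this to $\zeta=\xi+G$, where $\xi$ is independent of $G$ and $\esp W(\xi)=\E^h$. In that case
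\begin{equation}
\label{zeta}
V=\E^{-h}W(\xi)W(G),\qquad\kappa_j=h_j+2\cdot\mathbf{1}_{\{j=2\}}\Id\quad(j\leq d).
\end{equation}

The second lemma bounds a contraction of tensors by orienting the underlying graph. A similar device is used by Mingo and Speicher~\cite{ms} for graphs of matrices.

\begin{lemma}
\label{network}
Consider a connected multigraph without loops on the vertex set $[k]$, where $k\geq2$. Each vertex $v$ carries a tensor $T_v$ that has one index for each edge at $v$, and one more index, called free. Let $T\in E^{\otimes k}$ be obtained by contracting along all the edges. Then for every vertex $v_0$
\[ \norm{T}_\op\leq\prod_v\norm{T_v}_\op,\qquad\abs{T}\leq\abs{T_{v_0}}\prod_{v\neq v_0}\norm{T_v}_\op . \]
\end{lemma}
\begin{proof}
Let $\{I,J\}$ be a partition of $[k]$. List the vertices of $I$ by decreasing distance to $J$, and then the vertices of $J$ by increasing distance to $I$. Every vertex of $I$ has a later neighbour, and every vertex of $J$ has an earlier one. Orient each edge from its earlier end to its later end. Declare the free indices of $I$ to be inputs and those of $J$ to be outputs. Then each $T_v$ has at least one input and at least one output, so it defines an operator of norm at most $\norm{T_v}_\op$. The map $T\colon E^{\otimes I}\to E^{\otimes J}$ is the composition, in the order of the list, of these operators tensored with identities. This gives the first bound.

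For the second, list the vertices by increasing distance to $v_0$ and declare all free indices to be outputs. Then $T_{v_0}$ is a vector, and every other $T_v$ has an input and an output. The vector $T$ is the image of $T_{v_0}$ under the resulting composition.
\end{proof}

\section{Proof of Theorem~\ref{carry}}
\label{secupper}

Reducing correlations at a small cost in entropy is a familiar idea; see for instance Eldan~\cite{eldan}. Here we obtain the measure as a minimiser. The second order condition then bounds a maximal correlation, much as in the work of Ahlswede and G\'acs~\cite{ag}.

\emph{The choice of $\xi$.} Let $\Omega'\subset\Omega$ be compact with $\gamma(\Omega')\geq\E^{-2p}$. For a probability measure $\nu$ on $\Omega'$, let $\xi$ have law $\nu$ and be independent of $G$, and let $\nu'$ be the law of $\eta=(\xi+G)/\sqrt2$. Write $\Ent$ for the relative entropy with respect to the standard Gaussian measure. The logarithmic Sobolev inequality gives exponential decay of entropy along the Ornstein--Uhlenbeck semigroup \cite[Chapter~5]{bgl}, which here reads $\Ent(\nu')\leq\frac12\Ent(\nu)$. Thus
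\[ \mathcal J(\nu)=\Ent(\nu)-\tfrac32\Ent(\nu')
\qquad\text{satisfies}\qquad\tfrac14\Ent(\nu)\leq\mathcal J(\nu)\leq\Ent(\nu). \]
The density of $\nu'$ with respect to $\gamma$ is
\[ y\mapsto2^{n/2}\int\exp\bigl(\sqrt2\sca{x,y}-\abs{x}^2/2-\abs{y}^2/2\bigr)\,\D\nu(x). \]
The integrand is continuous and bounded on $\Omega'\times E$. By dominated convergence, $\Ent(\nu')$ is a finite and weakly continuous function of $\nu$. Since $\Ent$ is lower semi-continuous and $\Omega'$ is compact, $\mathcal J$ attains its minimum. From now on $\nu$ is a minimiser. Comparison with $\gamma$ conditioned on $\Omega'$ gives
\begin{equation}
\label{entropy}
\Ent(\nu)\leq8p .
\end{equation}
Define $h\in\Alg_0$ by $\E^h=\esp W(\xi)$, and let $V$ be as in \eqref{zeta}.

\emph{The operator norms.} Let $\phi$ be bounded on $\Omega'$ with $\esp\phi(\xi)=0$, and let $\psi(\eta)=\esp(\phi(\xi)\mid\eta)$. Replacing $\nu$ by $(1+\epsilon\phi)\nu$ replaces $\nu'$ by $(1+\epsilon\psi)\nu'$. We have
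\[ \Ent((1+\epsilon\phi)\nu)=\Ent(\nu)+\epsilon\int\phi\log\frac{\D\nu}{\D\gamma}\,\D\nu+\frac{\epsilon^2}2\esp\phi(\xi)^2+O(\epsilon^3), \]
and the same expansion holds for $\nu'$ and $\psi$. Minimality therefore gives $\esp\psi(\eta)^2\leq\frac23\esp\phi(\xi)^2$, that is,
\[ \esp\phi(\xi)^2\leq3\esp(\phi(\xi)-\psi(\eta))^2 . \]
Since conditional expectation is an orthogonal projection, it follows that
\begin{equation}
\label{correlation}
\Var\phi(\xi)\leq3\esp(\phi(\xi)-\chi(\eta))^2
\end{equation}
for every polynomial $\phi$ and every Borel function $\chi$.

Any polynomial of degree at most $d$ can be written $\phi(x)=\sca{a,W(x)}$ with $a\in\Alg$, and then $\partial^\alpha\phi(x)=\sca{a,z^\alpha W(x)}$. By \eqref{mehler}, the variable
\begin{equation}
\label{hermite}
\sca{a,W(\xi)W(G)}=\sum_\alpha\partial^\alpha\phi(\xi)\frac{H_\alpha(G)}{\alpha!}
\end{equation}
is a function of $\eta$. Take it for $\chi(\eta)$ in \eqref{correlation}, and put $S_j=\esp\abs{\nabla^j\phi(\xi)}^2$. The Hermite polynomials are orthogonal with $\esp H_\alpha(G)^2=\alpha!$, so
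\[ \Var\phi(\xi)\leq3\sum_{j\geq1}S_j/j! . \]
We iterate this inequality on derivatives, in the manner of \cite{aw}. Applying it to each entry of $\nabla^i\phi$ and summing, we get
\[ S_i\leq\abs{\esp\nabla^i\phi(\xi)}^2+3\sum_{j>i}S_j . \]
Since $S_j=0$ for $j>d$, downward induction gives
\[ \sum_{j=0}^dS_j\leq C\sum_{j=0}^d\abs{\esp\nabla^j\phi(\xi)}^2 . \]

Now let $b\in\Alg$ and $\phi(x)=\sca{b,\E^{-h}W(x)}$. Then $\esp\partial^\alpha\phi(\xi)=\sca{b,z^\alpha}$, that is, $\esp\nabla^j\phi(\xi)=b_j$. For this $\phi$ the variable \eqref{hermite} is $\sca{b,V}$. Hence
\begin{equation}
\label{beta}
\esp\sca{b,V}^2=\sum_{j=0}^dS_j/j!\leq C\norm{b}^2 .
\end{equation}
By Lemma~\ref{kernel} and \eqref{zeta}, $\norm{h_j}_\op\leq C$ for all $j\leq d$.

\emph{The Euclidean norms.} Let $\eta'=(\xi-G)/\sqrt2$ and $s=\esp(\eta'\mid\eta)$. The pair $(\eta,\eta')$ is an orthogonal image of $(\xi,G)$, so its law has relative entropy $\Ent(\nu)$. By the chain rule, the conditional law of $\eta'$ given $\eta$ has average relative entropy at most $\Ent(\nu)$. Every probability measure $\mu$ of finite entropy satisfies $\abs{\int x\,\D\mu}^2\leq2\Ent(\mu)$. By \eqref{entropy} we obtain
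\[ \esp\abs{s}^2\leq16p . \]

As formal series, $\partial_{z_i}W(\xi)=(\xi_i-z_i)W(\xi)$ and $\esp G_iW(G)=z_i$, where the subscript $i$ now denotes a coordinate. Therefore, in degrees up to $d-1$,
\[ \partial_{z_i}h=\E^{-h}\esp(\xi_i-G_i)W(\xi)W(G)=\sqrt2\esp\eta_i'V=\sqrt2\esp s_iV . \]
The last equality holds because $V$ is a function of $\eta$. Take the scalar product with $\partial_{z_i}h$, which has degree at most $d-1$. The Cauchy--Schwarz inequality and \eqref{beta} give $\norm{\partial_{z_i}h}^2\leq C\esp s_i^2$. Summing over $i$,
\[ \sum_{j=1}^d\frac{\abs{h_j}^2}{(j-1)!}=\sum_{i=1}^n\norm{\partial_{z_i}h}^2\leq Cp . \]
So $h\in CK_p$, and Theorem~\ref{carry} is proved.

\section{Proof of Theorem~\ref{realise}}
\label{seclower}

As in the Cornish--Fisher expansion, we adjust the cumulants by a polynomial change of variable. For $u\in\Alg_0$ let
\[ U(x)=\sum_{j=1}^d\frac1{j!}\sca{u_j,W(x)_{j-1}}\in E,\qquad\xi=X+U(X). \]
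Here the Hermite tensor $W(x)_{j-1}$ is contracted with $j-1$ indices of $u_j$. The vector $X$ has the same form as these terms, namely $X=\sca{\Id,W(X)_1}$.

The first cumulant of $\xi$ is $u_1$. For the others we use the diagram formula \cite[Chapter~7]{pt}. It states that the joint cumulant of $k\geq2$ Wick products of centred jointly Gaussian variables is a sum over pairings of their factors. The pairings that count are those in which no pair lies inside one product and the pairs connect all $k$ products. Each contributes the product of the covariances of its pairs.

Consequently, for $2\leq k\leq2d$, the $k$-th cumulant of $\xi$ is a sum of at most $C$ contractions of the type in Lemma~\ref{network}. Each vertex carries either $\Id$ or one of the tensors $u_j/j!$ with $j\geq2$. We sort these contractions by the number of vertices of the second kind. A vertex carrying $\Id$ has exactly one edge.
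\begin{itemize}
\item If every vertex carries $\Id$, connectedness forces $k=2$. The contribution is $\Id$, the covariance of $X$.
\item If exactly one vertex carries some $u_j/j!$, all the others are attached to it, so $j=k$. There are $k$ choices for this vertex and $(k-1)!$ pairings. The total contribution is $u_k$.
\item Each remaining contraction is a multilinear function of at least two, and at most $k$, copies of $u$.
\end{itemize}
It follows that
\[ \log\esp W(\xi)=u+\mathcal R(u), \]
where $\mathcal R\colon\Alg_0\to\Alg_0$ collects the contractions of the third type for $k\leq d$.

Apply Lemma~\ref{network} to one of these, taking for $v_0$ a vertex of the second kind and using $\norm{\Id}_\op=1$. If all its arguments lie in $K_p$, the resulting tensor $T$ satisfies $\norm{T}_\op\leq1$ and $\abs{T}\leq\sqrt p$. By multilinearity,
\[ \norm{\mathcal R(u)-\mathcal R(u')}_{(p)}\leq Cr\norm{u-u'}_{(p)}\qquad\text{for }u,u'\in rK_p,\quad r\leq1 . \]
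Also $\mathcal R(0)=0$. Choose $c_0\leq1/4$ so that $Cr\leq1/2$ for $r=2c_0$. If $h\in c_0K_p$, the map $u\mapsto h-\mathcal R(u)$ sends $2c_0K_p$ into itself and is $\frac12$-Lipschitz there. Its fixed point $u$ satisfies $\esp W(\xi)=\E^h$.

For this $u$, orthogonality of the Hermite polynomials gives
\[ \esp\abs{U(X)}^2=\sum_{j=1}^d\frac{(j-1)!}{(j!)^2}\abs{u_j}^2\leq2(2c_0)^2p\leq p . \]
Finally, Lemma~\ref{network} shows that the cumulants of $\xi$ of order at most $2d$ have operator norm at most $C$. The same is then true of $\xi+G$, and \eqref{appell} follows from Lemma~\ref{kernel} and \eqref{zeta}. This proves Theorem~\ref{realise}.

\end{document}
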